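# Limits of Universal Prediction with Multihead Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predicting automaton masters an infinite word if it guesses all but finitely many of its symbols correctly. A single two-head finite automaton masters every word that any one-head automaton masters. We ask whether some number of heads can do the same for the words mastered by two-head automata, and show that none can. For every one-way multihead predictor, even with sensing heads, there are such words on which it does essentially no better than chance. For each fixed $k\ge6$, a sensing $k$-head predictor for all the words mastered by $n$-state two-head automata needs $2^{\Theta(n\log n)}$ states. The same construction gives a strict hierarchy for individual words: for every $k$, some word is mastered with $k+1$ heads but by no automaton with $k$ sensing heads.

## 1 Introduction

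An agent may predict its environment well because the right law was built into it, or because it discovered that law. We would like to know how much more machinery the second kind of agent needs.

Smith's model of predicting automata [12] suggests that it needs very little. A word mastered by a one-head finite automaton is ultimately periodic, and Smith gives one two-head automaton which masters all ultimately periodic words. He also shows that a word mastered by a stack automaton is multilinear, and gives one sensing ten-head automaton which masters all multilinear words. In both cases a fixed machine with a few extra heads learns everything that could have been built into a weaker machine, however many states that machine has.

Does the pattern continue? The next case is that of the words mastered by two-head automata. Computability is no obstacle here, since sensing heads can simulate counters and hence Turing machines. We show that the pattern nevertheless ends at this point.

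### 1.1 Our contributions

Call an infinite word a **two-head word of size $n$** if it is mastered by a two-head predictor without sensing that has at most $n$ states. Let $A$ be an alphabet with at least two symbols.

Our first result is that no sensing multihead predictor masters every two-head word over $A$. In fact, for every such predictor and every $\varepsilon>0$, some two-head word forces an error rate of at least $1-1/|A|-\varepsilon$. We then determine the cost of mastering the two-head words of size $n$. With any fixed number $k\ge6$ of sensing heads it is $2^{\Theta(n\log n)}$ states, which is the cost of holding an entire $n$-state transition table in the finite control. Table 1 compares these results with the earlier ones.

| All words mastered by | One predictor for all of them | Source |
|---|---|---|
| one-head automata | 2 heads | [12] |
| stack automata | 10 sensing heads | [12] |
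| $n$-state two-head automata | $2^{\Theta(n\log n)}$ states, for fixed $k\ge6$ sensing heads | Corollary 2 |
| two-head automata | does not exist | Corollary 1 |

**Table 1:** The cost of mastering a whole class with one multihead predictor.

Finally, we allow the predictor to be designed for the word. For every $K\ge1$ we construct a word which is mastered with $K+1$ heads, but on which every sensing $K$-head predictor has a positive error rate.

All the lower bounds rest on one construction. It gives words which a finite transducer can generate from their own past, but in which a head moving through that past can seldom be on a copy of the current letter.

### 1.2 Related work

The model is due to Smith [12], whose negative results concern one-head machines. Yao and Rivest [13] proved that $k+1$ one-way heads recognize more languages than $k$. Their argument counts inputs, so it does not apply to a single infinite word.

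The closest results for single words are the head hierarchies for finite-state gamblers of Huang, Li, Lutz and Lutz [9] and of Cruz, Glashausser, Li and Lutz [3]. Their separating sequences are built from Martin-Löf random sequences, and no automaton masters them. Like those authors, we use the principle that a block is unpredictable when it is independent of what the trailing heads see. Our difficulty is to arrange this in a word that a small automaton predicts perfectly. A related argument, which counts the configurations that matter within a window, is applied to counter automata in [2].

Self-matchings were introduced by Haeupler and Shahrasbi [7] in their work on synchronization strings. Cheng et al. [1] give efficient constructions of such strings and show that uniform morphisms cannot generate them. Words generated by iterated transducers and similar devices are studied in [4, 5]. Our upper bound uses Gold's identification by enumeration [6] and Minsky's two-counter machines [10].

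### 1.3 Outline of paper

Section 2 fixes notation and proves two general lemmas. Section 3 constructs the words with small self-matchings. Section 4 treats prediction of all two-head words, and Section 5 treats prediction of individual words. Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Words

Throughout, $A$ is a fixed finite alphabet containing distinct symbols $0$ and $1$. Implied constants may depend on $A$. We write $x[i]$ for the $i$th letter of a word $x$, and $x[1..N]$ for its prefix of length $N$.

A **self-matching** of a string $x$ is a list of pairs $(i_1,j_1),\dots,(i_u,j_u)$ such that $i_1<\dots<i_u$, $j_1<\dots<j_u$, and every pair satisfies $i_e<j_e$ and $x[i_e]=x[j_e]$. Let $\mu(x)$ be the largest size of a self-matching of $x$.

**Lemma 1.** *Suppose $i_1\le\dots\le i_u$ and $j_1<\dots<j_u$, with $i_e<j_e$ and $x[i_e]=x[j_e]$ for every $e$. Then $u\le2\mu(x)$.*

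*Proof.* The pairs $(i_e,j_e)$ with $e=1$ or $i_e>i_{e-1}$ form a self-matching. For the other indices $e$, the pairs $(j_{e-1},j_e)$ form a second one. □

### 2.2 Predictors

A **$k$-head predictor** (a multi-DFA predictor in [12]) has finitely many states and $k$ heads on a read-only tape $\triangleright\alpha$, where $\alpha\in A^\omega$. All heads start on $\triangleright$. The state and the scanned symbols determine a new state, a set of heads to move one square right, and a guess in $A$. The guess about $\alpha[i]$ is that of the first transition which brings a head onto $\alpha[i]$. In a **sensing** predictor, transitions may also depend on which heads share a square.

A predictor $M$ **masters** $\alpha$ if it reaches every position and makes only finitely many wrong guesses. Its **error rate** $\operatorname{err}(M,\alpha)$ is the lower limit, as $N\to\infty$, of the fraction of wrong guesses among the first $N$. If $M$ reaches only finitely many positions, we set the error rate to $1$.

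Suppose $M$ reaches every position, and $\alpha=x_1x_2\cdots$ is divided into non-empty **pieces**. **Stage** $t$ runs from the first configuration with a head on the symbol preceding $x_t$ to the first configuration with a head on the last symbol of $x_t$. A piece is **visited** in the stage if a head is on it in one of these configurations.

A **trial** of $M$ consists of a string $y$, called its **context**, a state, and head positions in $\triangleright y$, the rightmost being on the last symbol. To run the trial on a string $x$, we start $M$ in this configuration on $\triangleright yx$ and record its guesses about $x$. Guesses which are never made count as wrong.

**Lemma 2.** *Let $M$ be a sensing $k$-head predictor.*

*(a) At most $2kN/v$ of the first $N$ stages visit more than $v$ pieces.*

*(b) The guesses about $x_t$ are those of a trial whose context is the concatenation, in order, of the earlier pieces visited in stage $t$.*

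*(c) Fix a trial and $\eta>0$. Let $L$ symbols of $x$ be independent and uniform in $A$, and let the others be fixed. The probability that more than $(1/|A|+\eta)L$ of the random symbols are guessed correctly is at most $e^{-2\eta^2L}$.*

*Proof.* (a) In one stage, the number of pieces a head visits is at most one more than the number it enters. In the first $N$ stages each head enters at most $N$ pieces. So there are at most $2kN$ visits in all.

(b) Deleting the unvisited earlier pieces changes neither the symbols scanned during the stage nor the coincidences of heads.

(c) Replace missing guesses by $0$. Each guess depends only on earlier symbols, so the number of correct guesses about the random symbols is binomial with parameters $L$ and $1/|A|$. The bound is Hoeffding's inequality [8]. □

## 3 Words with small self-matchings

### 3.1 A word computable in linear space

Efficient constructions of words with small self-matchings are known [1, 7]. We need linear space and a time exponent independent of the alphabet, so we give a direct construction in the style of the method of conditional expectations.

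**Lemma 3.** *For every integer $b\ge2$ there is an infinite word $f$ over $b^2$ letters such that*
$$\mu(f[1..n])\le 4n/b+\log_2(2b)\quad\text{for all } n.$$
*Moreover, a Turing machine with $b^{O(1)}$ states and symbols, confined to a blank tape of $P$ cells with marked ends, finds $f[P+1]$ in $(bP)^{O(1)}$ steps. The exponents are absolute constants.*

*Proof.* Suppose $f[1..n]$ has been chosen. For $i\ge0$, let $\mu_n(i)$ be the largest size of a self-matching of $f[1..n]$ whose left entries are at most $i$. Put
$$\psi_n(i)=2^{\mu_n(i)-\lfloor i/b\rfloor},\qquad \Psi_n=\sum_{i\ge0}\psi_n(i).$$
Thus $\Psi_0=2b$. Define the cost of a letter $a$ as the sum of $\psi_n(j)$ over $0\le j<n$ with $f[j+1]=a$. Let $f[n+1]$ be the first letter of least cost. Its cost is at most $\Psi_n/b^2$.

Let $I_i=\{j:0\le j<\min(i,n),\ f[j+1]=f[n+1]\}$. Then
$$\mu_{n+1}(i)=\max\bigl(\{\mu_n(i)\}\cup\{\mu_n(j)+1:j\in I_i\}\bigr).\tag{1}$$
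Since $\mu_n$ is nondecreasing, this gives
$$2^{\mu_{n+1}(i)}\le2^{\mu_n(i)}+\sum_{j\in I_i}2^{\mu_n(j)}.$$
Multiply by $2^{-\lfloor i/b\rfloor}$ and sum over $i$. As $\sum_{i>j}2^{-\lfloor i/b\rfloor}\le2b\cdot2^{-\lfloor j/b\rfloor}$, we obtain $\Psi_{n+1}\le(1+2/b)\Psi_n$. Hence
$$2^{\mu(f[1..n])-n/b}\le\psi_n(n)\le2b\,e^{2n/b},$$
and the stated bound follows.

The machine chooses the letters one at a time. It stores $f[1..n]$ and the differences $\mu_n(i+1)-\mu_n(i)\in\{0,1\}$ for $i<P$, updating the latter by (1). After multiplication by $2^P$, the costs are integers of $O(P)$ bits. So a constant number of tracks and polynomial time suffice. □

### 3.2 Ring machines

A **ring machine** has a finite control and a fixed number of **rings**, which are strings of a common length over finite alphabets. In one step the control reads the last letter of every ring, changes state, and does one of two things.

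- It **turns** some of the rings. Each of these loses its last letter and receives at the front a letter chosen by the control. If the two letters are the same, the ring is **rotated**.
- It **grows**. Every ring receives a letter at the front and loses none.

The $i$th **cell** is the tuple of the $i$th letters of the rings. We assume that one ring, which is never turned, marks the last cell.

The **trace** of the machine is a concatenation of **rows**. A step taken when the string of cells is $x$ contributes the row $\#x$. A growth step then contributes a second row ${\vdash}{\dashv}x$. The three new letters $\#,\vdash,\dashv$ are called **delimiters**.

**Lemma 4.** *Let $w$ be a trace with first row $u$. There is a deterministic finite transducer $T$, of size polynomial in the numbers of states and possible cells, such that $w=u\,T(w)$. It maps each row to the next in one of the ways*
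$$\#x\mapsto\#x',\qquad \#x\mapsto{\vdash}{\dashv}x,\qquad {\vdash}{\dashv}x\mapsto\#\gamma x,$$
*where $\gamma$ is a new cell. It writes one letter per letter read, except when it replaces $\#$ by ${\vdash}{\dashv}$. Before reading a row, it knows which case applies and, in the third case, the value of $\gamma$.*

*Proof.* Before reading a row, $T$ holds the state of the control and the last cell of that row. This cell is built in for the first row, and is otherwise the last letter $T$ wrote. So $T$ knows the step to be taken. In a turning step, $x'[1]$ is determined by the step and $x[1]$, and each later $x'[i]$ by the step, $x[i-1]$ and $x[i]$. In the other cases $T$ copies $x$. The marked cell tells it when the row ends. □

### 3.3 The construction

A trace repeats the contents of its rings many times. We keep these repetitions from matching one another by rotating several copies of $f$ to different offsets. This gives the machine time to compute the next letter of $f$.

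Fix $b\ge2$, and let $f$ be as in Lemma 3. The machine $R_b$ has **data rings** $0,\dots,r+1$, where $r\ge2$ is an absolute constant chosen below, and some auxiliary rings. It follows Algorithm 1.

---

**Algorithm 1** Epoch $P$ of $R_b$, for $P=b,b+1,\dots$. On entry, rings $0,\dots,r$ hold $f[1..P]$ and ring $r+1$ holds its reversal.

```
1: for P^r steps, do in parallel
2:     rotate ring 1, and for 1 ≤ j < r rotate ring j+1
           whenever ring j completes a revolution
3:     compute f[P+1] on a work ring, then erase that ring
4: grow, putting f[P+1] at the front of every data ring
5: rotate rings 0,…,r together P times
```

---

Each of the rings $0,\dots,r$ has an auxiliary companion, turned with it, which marks the position of $f[1]$. These marks let the control detect revolutions and the ends of lines 1 and 5.

A ring simulates one step of a Turing machine on $P$ cells in $O(P)$ turns. Since $P\ge b\ge2$, Lemma 3 lets us choose $r$, independently of $b$, so that line 3 takes at most $P^r$ steps. The machine then has $b^{O(1)}$ states and possible cells.

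Call the rows contributed by lines 1–3 **main rows**. Let $\pi$ be the letter-to-letter map which fixes the delimiters and keeps only the data rings of a cell.

**Theorem 1.** *There is an absolute integer constant $C$ such that, for every $b\ge2$, the trace $w$ of $R_b$ satisfies*
$$\mu(w[1..N])\le\mu(\pi(w)[1..N])\le CN/b$$
*for all sufficiently large $N$.*

*Proof.* The first inequality is immediate. Let position $N$ lie in epoch $P$, and let $R$ rows meet $w[1..N]$. Epoch $p$ has $p^r$ main rows of length $p+1$ and $O(p)$ other rows of length at most $p+2$. Hence $R\sim P^{r+1}/(r+1)$ and $N\sim P^{r+2}/(r+2)$, so for large $N$,
$$RP\le2N.\tag{2}$$
Only $O(R+P^3)=o(N)$ positions are delimiters or lie outside main rows.

Consider the $i$th cell of a main row of epoch $p$, in which ring $j$ is rotated by $t_j$ places for $1\le j\le r$. Its data letters are the letters of $f$ at the indices
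$$i,\quad i-t_1,\ \dots,\ i-t_r,\quad p+1-i,$$
taken modulo $p$ in $\{1,\dots,p\}$. The first and last indices determine $i$ and $p$, and the others then determine $t_1,\dots,t_r$. Each tuple of rotations occurs in exactly one main row of the epoch. So two distinct cell positions in main rows have different indices on some data ring.

Take a self-matching of $\pi(w)[1..N]$ and discard the $o(N)$ pairs which do not join two cells of main rows. Group the remaining pairs by the two rows they join. Both rows are nondecreasing along the matching, so there are at most $2R$ groups. Assign each pair to a data ring on which its two indices differ. The letters of $f$ at these two indices are equal.

Fix a group and a ring. On rings $0,\dots,r$, the left indices increase with at most one wraparound, and so do the right indices. On ring $r+1$, both decrease throughout. The pairs therefore split into at most three runs in which both indices are strictly monotone in the same direction. Split each run according to which index is larger. After reversing lists and exchanging entries where necessary, we have at most six self-matchings of $f[1..P]$.

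For large $P$ each has size at most $5P/b$. By (2), the original matching has size at most
$$2R\cdot6(r+2)\cdot5P/b+o(N)\le120(r+2)N/b+o(N).$$
We may take $C=121(r+2)$. □

## 4 Prediction of two-head words

### 4.1 Encoding a trace

We replace each letter of the trace by a long codeword. The point of the following encoding is that a predictor with $O(n)$ states can handle codewords of length $\Theta(n\log n)$.

Let $w$ be the trace of $R_b$, over the alphabet $\Gamma$. Let $\ell,J\ge1$, and take any injection
$$\varphi:(\Gamma\setminus\{\vdash,\dashv\})\times\{1,\dots,J\}\to A^\ell.$$
Call its values **chunks**. Define a morphism $h$, with all images of length $L=J\ell$, by
$$h(a)=\varphi(a,1)\cdots\varphi(a,J)\quad(a\ne{\vdash},{\dashv}),$$
$$h({\vdash})h({\dashv})=\varphi(\#,1)^2\,\varphi(\#,2)^2\cdots\varphi(\#,J)^2.$$

**Lemma 5.** *The word $h(w)$ is a two-head word of size $B|A|^\ell$, where $B=b^{O(1)}$ does not depend on $\ell$, $J$ or $\varphi$.*

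*Proof.* The finite control holds a state of the transducer $T$ and a buffer of at most $\ell$ symbols. The buffer has at most $2|A|^\ell$ values. The front head first passes the code of the first row with arbitrary guesses. It finds the end of that code by reading chunks into the buffer and counting $b+1$ chunks of the form $\varphi(a,J)$.

The rear head now reads $h(w)$ from the start, one chunk at a time, into the buffer. A full buffer $\varphi(a,j)$ identifies both $a$ and $j$, so no counter for $j$ is needed. If $T$ would write $a'$ on reading $a$, one transition replaces the buffer by $\varphi(a',j)$ and, if $j=J$, updates the state of $T$. The front head then moves $\ell$ squares, emptying the buffer to make its guesses.

There are two special cases, and by Lemma 4 the predictor knows of each in advance.

- For $\#\mapsto{\vdash}{\dashv}$, the front head guesses each symbol as the rear head reads it, and then guesses the chunk again from the buffer.
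- For ${\vdash}{\dashv}\mapsto\#\gamma$, one extra bit records whether the current $\varphi(\#,j)$ is chunk $2j-1$ or chunk $2j$ of $h({\vdash}{\dashv})$. The buffer is replaced by the chunk with that number in $h(\#\gamma)$.

Since $w=u\,T(w)$, the rear head reads only symbols already passed by the front head, and all guesses after the first row are correct. □

### 4.2 Lower bound

**Theorem 2.** *There is a constant $c$, depending only on $A$, with the following property. Let $k\ge1$, $0<\varepsilon\le1/2$ and $n\ge(k/\varepsilon)^c$. Let $U$ be a sensing $k$-head predictor with $s$ states, where*
$$\ln s\le(\varepsilon/k)^c\,n\ln n.$$
*Then $\operatorname{err}(U,\alpha)\ge1-1/|A|-\varepsilon$ for some two-head word $\alpha\in A^\omega$ of size $n$.*

*Proof.* Put $\eta=\varepsilon/3$, $v=\lceil2k/\eta\rceil$ and $b=\lceil2Ck/\eta\rceil$. Let $w$ be the trace of $R_b$, and let $m=|\Gamma|$. Take the largest $\ell$ with $B|A|^\ell\le n$, and put
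$$J=\lfloor\eta^2|A|^\ell/(2m)\rfloor,\qquad L=J\ell.$$
The numbers $v,m,B$ are bounded by fixed powers of $k/\varepsilon$. So if $c$ is large enough, then $J\ge1$, $|A|^\ell\ge\sqrt n$, $L\le n^2$, and
$$\eta^2L\ge(\varepsilon/k)^{c_1}n\ln n\tag{3}$$
for a constant $c_1$ independent of $c$.

We first choose the code. A **test** consists of a cell $a$, a string $z$ over $\Gamma\setminus\{a\}$ with $|z|<v$, and a state and head positions for a trial of $U$ with context $h(z)$. It **succeeds** if this trial guesses more than $(1/|A|+\eta)L$ symbols of $h(a)$ correctly.

Choose the injection $\varphi$ uniformly at random. Fix a test, and condition on the chunks of all letters other than $a$. This fixes $h(z)$. Each value of $h(a)$ now has probability at most
$$(|A|^\ell-mJ)^{-J}\le|A|^{-L}(1-\eta^2/2)^{-J}\le|A|^{-L}e^{\eta^2L}.$$
By Lemma 2(c), the test succeeds with probability at most $e^{-\eta^2L}$.

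There are at most $s\,m^{v+1}(vL)^k$ tests. The logarithm of this number is at most $\ln s+(k/\varepsilon)^{c_2}\ln n$, for a constant $c_2$ independent of $c$. By (3), it is less than $\eta^2L$ when $c\ge c_1+c_2+2$. We can therefore fix $\varphi$ so that no test succeeds. By Lemma 5, $\alpha=h(w)$ is a two-head word of size $n$.

Now run $U$ on $\alpha$, with pieces $x_t=h(w[t])$. We may assume that it reaches every position. For large $N$, discard the following stages $t\le N$.

1. Those in which $w[t]$ is a delimiter. There are $o(N)$ of these.
2. Those which visit more than $v$ pieces. By Lemma 2(a) there are at most $\eta N$.
3. Those in which some head visits a piece $t'<t$ with $w[t']=w[t]$. For a fixed head, choose one such $t'$ for each such $t$. The head never moves left, so $t'$ is nondecreasing in $t$. Lemma 1 and Theorem 1 give at most $2CN/b$ stages per head, and at most $\eta N$ in all.

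By Lemma 2(b), the guesses in each remaining stage are those of a test, and this test does not succeed. Hence
$$\operatorname{err}(U,\alpha)\ge(1-2\eta)(1-1/|A|-\eta)\ge1-1/|A|-\varepsilon.\qquad\square$$

For fixed $U$ and $\varepsilon$, the hypotheses hold for all large $n$. This answers our opening question.

**Corollary 1.** *No sensing multihead predictor masters every two-head word over $A$.*

### 4.3 Upper bound

To obtain a matching upper bound we try all $n$-state machines in turn. The heads cannot return to the start of the input, so each candidate must be joined partway through its computation.

**Theorem 3.** *Some sensing six-head predictor with $2^{O(n\log n)}$ states masters every two-head word of size $n$ over $A$.*

*Proof.* A **hypothesis** is an $n$-state two-head predictor $M$ together with a trial of $M$, with context $y$ say. Its **free run** starts from this trial and fills every newly reached square with the guess made about it. The hypothesis is **true** for $\alpha$ if the free run produces the tape $\triangleright\alpha$ and both heads move infinitely often.

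Every two-head word $\alpha$ of size $n$ has a true hypothesis. Take a machine which masters $\alpha$ and a configuration after its last error. If both heads move infinitely often, we are done. Otherwise, wait until one head has stopped for good and the other has passed it. Build the symbol under the stopped head into the transition table, and let both heads move together from the position of the other head.

Let $\kappa=n(|A|+1)^2$, and for a position $p$ let $p'=\max(p,|y|)$. We claim that in the free run of a true hypothesis, both heads are at or beyond $p$ after $(2p'+1)\kappa$ steps. At most $2p'$ steps move a head onto a position at most $p'$. While some head is left of $p$, any other step leaves that head in place and moves the other, if at all, onto a new square. During such steps, the state and scanned symbols determine their own next values. So $\kappa$ such steps in a row would enter a permanent cycle with one head at rest. This proves the claim.

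Three of our six heads simulate two counters, as the distances from a base head to two heads in front of it. To increment a counter, move its head. To decrement it, move the other two. Sensing provides the zero tests. Two counters can simulate any fixed Turing machine step by step [10], so the predictor can compute with integers and hypotheses, exchanging symbols with its finite control as it goes. The other three heads follow Algorithm 2.

---

**Algorithm 2** A predictor for the two-head words of size $n$. At line 2, the heads `first`, `second` and `mark` are all at position $p$, and $p$ is stored in the counters. Initially $p=0$. Guesses not made by $M$ are arbitrary.

```
1: for each hypothesis, with machine M, in an effective enumeration
2:     simulate (2p′+1)κ steps of its free run in the counters
3:     skip this hypothesis if a simulated head is left of p
4:     load M's table and simulated state into the finite control
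5:     move first and second to the simulated head positions
6:     run M on first and second, using its guesses, until it guesses
           wrongly or takes n consecutive steps without moving
7:     bring the rear one of first and second up to the other
8:     bring mark up to them, adding the distance travelled to p
```

---

In line 6, sensing lets the control keep track of which of the two heads leads, and hence of which guesses of $M$ to check. The other four heads rest during this line.

If line 6 never ends, one of its two heads eventually passes all resting heads, and every later guess is correct. For a true hypothesis, the claim shows that line 6 is reached, and it then never ends. All other lines terminate. So the predictor masters $\alpha$ with this hypothesis or an earlier one.

The counter program is fixed apart from the number $n$. Holding a complete or partly loaded transition table takes $2^{O(n\log n)}$ states. □

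Combining this with Theorem 2 for $\varepsilon=1/4$ gives the following.

**Corollary 2.** *For each fixed $k\ge6$, the least number of states of a sensing $k$-head predictor which masters every two-head word of size $n$ over $A$ is $2^{\Theta(n\log n)}$. A sensing predictor which does so with at most $2^{\sqrt n}$ states needs $n^{\Omega(1)}$ heads.*

## 5 Prediction of individual words

In Theorem 2 the word is chosen after the predictor. We now construct one word which defeats all predictors with a given number of heads.

**Theorem 4.** *Let $K\ge1$ and $\varepsilon>0$. There is a word $\alpha\in A^\omega$, mastered by a $(K+1)$-head predictor without sensing, such that every sensing $k$-head predictor $U$ with $1\le k\le K$ satisfies*
$$\operatorname{err}(U,\alpha)\ge\Bigl(1-\frac{k-1}{K}\Bigr)\Bigl(1-\frac1{|A|}\Bigr)-\varepsilon.$$

The word consists of blocks, each a shuffle of $K$ streams of strings. The trace decides how the streams are shuffled, and Theorem 1 will prevent a trailing head from following much more than one stream at a time. The strings slowly lengthen, so that no finite control can remember them.

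### 5.1 Slots

Fix an integer $G>10K$, to be taken large in terms of $\varepsilon$. Put $b=CKG$ and $v=4KG$. Number the possible values of the map $\pi$ for $R_b$ as $1,\dots,m$, and put $J=KmG^2$.

Let $\Omega$ be the set of $K\times J$ arrays with entries in $A^G$. Given $Z\in\Omega^\omega$, the **slot** with **label** $(i,j)$ and **depth** $d\ge0$ is the string
$$1\,Z[1]_{ij}\;1\,Z[2]_{ij}\cdots1\,Z[d]_{ij}\;0.$$
It belongs to **stream** $i$. The $Gd$ symbols taken from $Z$ are its **free symbols**. The other symbols allow a finite automaton to find the end of the slot.

**Lemma 6.** *There is a computable $Z$ such that the following holds for every sensing predictor $U$ with at most $K$ heads and all sufficiently large $D$. Take a slot $x$ of depth $D-1$ or $D$. Take a trial of $U$ whose context is a concatenation of fewer than $v$ strings, each of which is*

- *a slot of depth at most $D$ with a label different from that of $x$, or*
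- *a string of length at most $\log_{|A|}D$.*

*Then the trial correctly guesses at most a fraction $1/|A|+1/G$ of the free symbols of $x$.*

*Proof.* List the predictors effectively so that the $e$th has at most $e$ states. Choose the letters of $Z$ independently and uniformly. For $D\ge2$, let $E_D$ be the event that the assertion fails at $D$ for one of the first $D$ predictors. This event is decidable from $Z[1..D]$.

Describe each slot by its label and depth. There are then polynomially many choices, in $D$, of predictor, slot and trial. For each choice, the context is independent of the free symbols of $x$. Lemma 2(c) gives
$$\Pr(E_D)\le D^{c'}e^{-2(D-1)/G}$$
for some constant $c'$. Choose $D_0$ with $\sum_{D\ge D_0}\Pr(E_D)<1$.

We finish with the usual construction of a computable sequence passing an effective test (see [11]). For $z\in\Omega^*$, let
$$F(z)=\sum_{D\ge D_0}\Pr(E_D\mid Z\text{ begins with }z).$$
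Conditioning multiplies a probability by at most $|\Omega|^{|z|}$, so $F(z)$ can be computed to any precision. It is also the average of the values of $F$ at the one-letter extensions of $z$. Thus whenever $F(z)<1$, we can effectively find such an extension with value below $1$. Starting from the empty string, we obtain a computable $Z$ all of whose prefixes have value below $1$. It lies in no $E_D$ with $D\ge D_0$, since otherwise $F(Z[1..D])\ge1$. □

### 5.2 The word and its predictor

Fix a one-tape Turing machine which prints $Z$, at most one letter per step. Let $d(P)$ be the number of letters it prints in its first $\lfloor\log_2\log_2P\rfloor$ steps. Then $d$ is nondecreasing and unbounded, and
$$d(p)\ge d(P)-1\quad\text{for } p\ge\sqrt P.\tag{4}$$

Add auxiliary rings to $R_b$ which simulate these steps afresh during the main rows of epoch $P$. The control **announces** $Z[1],\dots,Z[d(P)]$ as they are printed. This takes $P^{O(1)}$ steps with an absolute exponent, so we may assume that $r$ was chosen large enough. Let $w$ be the resulting trace. Since $\pi(w)$ is unchanged, for large $N$ we have
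$$\mu(\pi(w)[1..N])\le N/(KG).\tag{5}$$

Give each position of $w$ a depth. Delimiters and the cells of the first row have depth $0$. Every other letter inherits the depth of the letter that $T$ reads when writing it. The one exception is that a step with an announcement adds $1$ to the depth of the first cell.

A new cell therefore starts at depth $0$. If it is the $p$th cell from the right, it reaches depth $d(p)$ during epoch $p$ and keeps that depth in all later rows. When its depth rises to $e$, the letter being announced is $Z[e]$.

Obtain $\alpha$ by replacing each $w[t]$ with a **block**. The block begins with a **header** of fixed length which identifies $w[t]$. The header is followed by one slot of each of the $KJ$ labels, all with the depth of position $t$. If $\pi(w[t])$ has number $a$, then slot $(i,j)$ is placed in **round**
$$j+iaG.$$
The slots are written in order of round, with ties broken by $i$. A round contains at most one slot of each stream, and all rounds lie between $1$ and
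$$J'=J+KmG=(1+1/G)J.$$

**Lemma 7.** *A $(K+1)$-head predictor without sensing masters $\alpha$.*

*Proof.* The front head guesses the blocks of the first row from the finite control. The predictor then simulates $T$, with its $K$ rear heads at the start of the block that $T$ is to read. They read its header. The control now knows the next header to guess, and the order of the slots in both the old and the new block.

For each slot $(i,j)$ of the new block, in order, rear head $i$ advances to slot $(i,j)$ of the old block, and the front head uses that slot for its guesses. This is possible because the slots of one stream appear in order of $j$ in every block. If the depth is to rise to $e$, the predictor inserts $1\,Z[e]_{ij}$ before the final $0$, using the announcement. Afterwards all rear heads advance to the next block.

The two blocks written for $\#\mapsto{\vdash}{\dashv}$ have depth $0$ and are guessed from the finite control. □

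### 5.3 Fewer heads

*Proof of Theorem 4.* It remains to bound the error rate of $U$, which we may assume reaches every position. Take the headers and slots as pieces. For the analysis, rename the heads in each configuration by their order on the tape. Each renamed head still moves only to the right.

Consider the $NKJ$ slots in the first $N$ blocks, for large $N$. Call a slot **served** by a head if, during its stage, that head visits an earlier slot with the same label. The leading head serves no slot, since it visits only the current and preceding pieces. We show that each other head serves at most $(1+9/G)NJ$ slots.

Fix such a head. For each slot it serves, choose an earlier slot witnessing this, and call the two slots the target and the source. The source lies in an earlier block. When these pairs are listed by target, the sources are nondecreasing.

First consider pairs whose two blocks have the same value under $\pi$. Choosing one such pair per target block and applying Lemma 1 and (5), we find at most $2N/(KG)$ target blocks. These account for at most $2NJ/G$ pairs.

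Group the other pairs by their source and target blocks. There are at most $2N$ groups. At most $2N$ pairs come first in their group, and at most $NJ'$ come first in their round of the target block. Each remaining pair has the same group and the same target round $\rho$ as its predecessor. The two targets thus belong to different streams $i$ and $i'$. If the target and source blocks have numbers $a\ne a'$, the two source rounds are
$$\rho-i(a-a')G\quad\text{and}\quad\rho-i'(a-a')G.$$
These differ by at least $G$. Source rounds are nondecreasing within a group, so a group contains at most $J'/G$ such pairs. The total number of pairs is at most
$$2NJ/G+2N+NJ'+2NJ'/G\le(1+9/G)NJ,$$
as claimed. The fraction of slots served by some head is therefore at most $(k-1)/K+9/G$.

There are at most $2NKJ$ pieces. By Lemma 2(a), the fraction of slots whose stage visits more than $v$ pieces is at most $4k/v\le1/G$.

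Let position $N$ of $w$ lie in epoch $P$, and put $D=d(P)$. The first $N$ blocks have depth at most $D$. By (4), all but $O(\sqrt P)$ blocks in each row have depth at least $D-1$. By (2), the exceptions number $o(N)$ in all. For large $N$, the headers have length at most $\log_{|A|}D$.

Lemmas 2(b) and 6 now apply to a fraction at least $1-(k-1)/K-10/G-o(1)$ of the slots. On each of these, $U$ makes at least $(1-1/|A|-1/G)G(D-1)$ wrong guesses. The first $N+1$ blocks have total length at most $(1+o(1))NKJ(G+1)D$. Since $D\to\infty$,
$$\operatorname{err}(U,\alpha)\ge\Bigl(1-\frac{k-1}K-\frac{10}G\Bigr)\Bigl(1-\frac1{|A|}-\frac1G\Bigr)\frac G{G+1}.$$
Taking $G$ large enough proves the theorem. □

**Corollary 3.** *For every $K\ge1$, some word over $A$ is mastered by a $(K+1)$-head predictor without sensing, but by no sensing $K$-head predictor.*

## 6 Conclusion

A fixed number of heads suffices to learn every word that a one-head automaton or a stack automaton can master. We have shown that this fails for two-head automata, where a learner with a fixed number of heads needs, up to a constant factor, as many bits of finite memory as the transition table it is learning. We have also shown that each additional head allows new individual words to be mastered.

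Several questions remain. We do not know whether the six heads of Theorem 3 can be reduced to three, or whether sensing can be removed there. The least number of heads needed when the learner has polynomially many states is also open, and Corollary 2 gives only a lower bound of $n^{\Omega(1)}$. Finally, Theorem 4 makes $K$ heads miss a fraction of order $1/K$ of their guesses. Perhaps some word mastered with $K+1$ heads leaves $K$ heads no better than chance.

## References

1. K. Cheng, B. Haeupler, X. Li, A. Shahrasbi, K. Wu. Synchronization strings: efficient and fast deterministic constructions over small alphabets. arXiv:1803.03530, 2018.
2. S. Cifuentes, S. Figueira, A. Bendersky, M. Moroni. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.
3. J. Cruz, S. Glashausser, X. Li, N. Lutz. Adaptive multi-head finite-state gamblers. arXiv:2603.16034, 2026.
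4. K. Culik II, J. Karhumäki. Iterative devices generating infinite words. *Int. J. Found. Comput. Sci.* 5, 1994.
5. P. Ďuriš, J. Maňuch. On the computational complexity of infinite words. *MFCS*, 2001.
6. E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
7. B. Haeupler, A. Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. *STOC*, 2017.
8. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
9. X. Huang, X. Li, J. H. Lutz, N. Lutz. Multi-head finite-state dimension. arXiv:2509.22912, 2025.
10. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
11. C. P. Schnorr. *Zufälligkeit und Wahrscheinlichkeit*. Lecture Notes in Mathematics 218, Springer, 1971.
12. T. Smith. Prediction of infinite words with automata. *CSR*, 2016. Full version: arXiv:1603.02597.
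13. A. C. Yao, R. L. Rivest. $k+1$ heads are better than $k$. *J. ACM* 25, 1978.
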